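# Stationarity without Global Optimality in Optimal Transport Learning: The Exact Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural optimal transport (OT) solvers search for solutions of a semi-dual maximin problem. Kim, Lee and Kim recently proved that a *global* solution of this problem yields an OT map exactly when it is stationary. Gradient methods, however, can only be expected to find local solutions. We determine how far global optimality can be weakened. We measure a local solution by its *barrier*, the height that the inner loss must climb before it can decrease. For continuous costs and compactly supported marginals, we prove that stationarity characterizes OT maps whenever the barrier exceeds a *critical depth* $D^\star$, which is determined by the Kantorovich potentials on the target support. Under standard uniqueness conditions this threshold is exact: no smaller barrier suffices. We also prove a linear error bound for approximately stationary pairs, valid on both sides of the threshold. For the quadratic cost and a source density with convex support, $D^\star$ vanishes exactly when the OT map does not tear. Finally, for every nonconvex compact target support there is a source with a spurious solution that attracts two-timescale extragradient at every timescale ratio.

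## 1 Introduction

Optimal transport asks for the cheapest way to move a source distribution $\mu$ onto a target distribution $\nu$ [Villani, 2008]. In generative modeling and unpaired translation, the transport is often learned by training a stochastic map $T$ against a potential $V$ [Rout et al., 2022, Korotin et al., 2023]:

$$\max_V\min_T\ \mathcal L(T,V):=\int\big\{c(x,T(x,z))-V(T(x,z))\big\}\,d(\mu\times\xi)+\int V\,d\nu. \tag{1}$$

Here $c$ is the cost and $\xi$ is a noise distribution.

A global solution of this Semi-Dual problem may be *spurious*, meaning that its map is not an OT map. Choi et al. [2025] removed such solutions by smoothing the source. Chu et al. [2026] described them for sources on manifolds, and Choi et al. [2026] studied them in Hilbert spaces. Kim et al. [2026, Theorem 3.3] gave a criterion that needs no smoothing: a global solution is non-spurious if and only if $\nabla_V\mathcal L=0$. On this basis they recommended two-timescale extragradient (TTS-EG) [Chae et al., 2024].

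These characterizations assume that the nonconvex inner problem is solved globally, whereas the guarantees for TTS-EG concern local solutions. Selitskiy and Millard [2026] dispense with optimality of the potential, but they require the objective to approach the unknown optimal value. This leaves the following question:

*How much inner optimality is needed for stationarity to certify an optimal transport map?*

We answer it in terms of the barrier of a pair $(T,V)$, which is infinite exactly when $T$ solves the inner problem globally. Under standard uniqueness conditions, we prove that **the supremum of the barriers of spurious stationary pairs equals the critical depth of the Kantorovich potential**. The potential may have any number of wells. The threshold depends only on $(c,\mu,\nu)$, although the barrier is measured for an arbitrary learned potential.

Our contributions are the following.

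- In Section 3, we prove that stationarity characterizes OT maps above the critical depth, and that it fails to do so below it. The criterion of Kim et al. [2026] is the case of infinite barrier.
- In Section 4, we bound the cost error linearly by the marginal errors and the fraction of samples whose barrier is too low.
- In Section 5, we relate the critical depth to tears of the OT map and to the shape of the target support.
- In Section 6, we construct spurious solutions that attract TTS-EG.

**Notations** We write $X=\operatorname{spt}\mu$ and $S=\operatorname{spt}\nu$, both in $\mathbb R^d$. The set of couplings is $\Pi(\mu,\nu)$, the optimal cost is $\mathrm{OT}_c$, and $W_1$ is the 1-Wasserstein distance. The uniform distribution on a set is $\mathcal U(\cdot)$. We put $\operatorname{osc}f=\max f-\min f$, taken over $S$ unless indicated otherwise. The *quadratic cost* is $\alpha\|x-y\|^2$ with $\alpha>0$.

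## 2 Background

**Semi-Dual Loss and Stationarity.** Throughout, $c$ is continuous, nonnegative and of at most quadratic growth, and $\xi$ is an atomless probability measure on a Polish space. As in Kim et al. [2026], maps belong to $\mathcal T=L^2(\mu\times\xi;\mathbb R^d)$, and potentials belong to the space $\mathcal V$ of continuous functions of at most quadratic growth.

Let $\pi_T$ be the law of $(x,T(x,z))$. Every coupling has this form [Kallenberg, 2002, Lemma 3.22]. We call $T$ an *OT map* if $\pi_T$ is an optimal element of $\Pi(\mu,\nu)$. The loss is affine in $V$, with

$$\langle\nabla_V\mathcal L(T,V),\phi\rangle=\int\phi\,d\big(\nu-T_\sharp(\mu\times\xi)\big).$$

Since $\mathcal V$ contains all bounded continuous functions, $\nabla_V\mathcal L(T,V)=0$ if and only if $\pi_T\in\Pi(\mu,\nu)$. We call such a pair *stationary*.

**Kantorovich Potentials.** Suppose that $X$ and $S$ are compact. For $U\in C(S)$, set

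$$U^c(x)=\min_{y\in S}\{c(x,y)-U(y)\},\qquad J(U)=\int U^c\,d\mu+\int U\,d\nu.$$

We use Kantorovich duality for continuous costs on compact metric spaces [Villani, 2008, Theorem 5.10]. It states that $J$ attains its maximum and that this maximum is $\mathrm{OT}_c$. Let $\mathcal K$ be the set of maximizers.

For $U\in\mathcal K$, the equality $U^c(x)+U(y)=c(x,y)$ holds on the support of every optimal plan. That support projects onto $X$ and onto $S$, so

$$U(y)=\min_{x\in X}\{c(x,y)-U^c(x)\},\qquad y\in S. \tag{2}$$

Thus $U$ inherits the modulus of continuity of $c$, and $\operatorname{osc}U\le\operatorname{osc}_{X\times S}c$. By the Arzelà–Ascoli theorem, $\mathcal K$ is compact modulo constants.

**Barriers and Depths.** We borrow two notions from simulated annealing [Hajek, 1988, Holley et al., 1989]. Given $V$, write $g_x=c(x,\cdot)-V$ for the inner loss of the sample $x$. Define

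$$b_V(x,y)=\inf_\gamma\ \max_{0\le t\le1}\big\{g_x(\gamma(t))-g_x(y)\big\},$$

where $\gamma$ ranges over continuous paths in $\mathbb R^d$ with $\gamma(0)=y$ and $g_x(\gamma(1))<g_x(y)$. If there is no such path, then $b_V(x,y)=\infty$. The *barrier* of a pair is

$$\operatorname{Bar}(T,V)=\operatorname*{ess\,inf}_{(x,y)\sim\pi_T}b_V(x,y).$$

It is infinite if and only if $T$ minimizes $\mathcal L(\cdot,V)$. For compact supports, a stationary pair with positive barrier is a local saddle point under uniformly small perturbations of $T$. Both facts are checked in Appendix B.1.

The *depth* of $f\in C(S)$ is

$$\operatorname{dep}f=\inf\Big\{s\ge0:\ \text{any }y,y'\in S\text{ lie in a connected subset of }S\text{ on which }f\le\max\{f(y),f(y')\}+s\Big\}.$$

It is at most $\operatorname{osc}f$ if $S$ is connected, and it is infinite otherwise.

## 3 Stationary Pairs above the Critical Depth are Not Spurious

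We first show that global optimality cannot simply be replaced by local optimality. We then identify the condition that does replace it.

### 3.1 Motivating Example: One-to-Many Distribution

The following distributions form one of the benchmarks of Choi et al. [2025] and Kim et al. [2026].

**Example 3.1.** Let $c=\frac12\|x-y\|^2$, $\mu=\mathcal U([-1,1]\times\{0\})$ and $\nu=\mathcal U([-1,1]\times\{-1,1\})$. Moving mass vertically is optimal and costs $1/2$. For $k>1$ and $\sigma(t)=2t/(1+t^2)$, define

$$T^\circ(x_1,0)=\begin{cases}(2x_1+1,\,1),&x_1<0,\\(2x_1-1,\,-1),&x_1\ge0,\end{cases}$$

$$V^\circ(y)=\tfrac12\|y\|^2-\tfrac14\big(y_1-\sigma(y_2)\big)^2-k\big(1-\sigma(y_2)^2\big).$$

This pair is stationary. Every sample sits at a local minimum of its inner loss with positive definite Hessian, and the barrier is at least $k-1$. Yet the transport cost is $2/3$. See Appendix A for the computation.

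No finite barrier certifies optimality in this example, because the potential can build a wall between the two target segments. On the target support its freedom is limited, since every part of the support must receive mass. Our main theorem measures this freedom exactly.

### 3.2 The Critical Depth is the Exact Threshold

**Assumption 3.2.** The supports $X$ and $S$ are compact.

This assumption is in force for the rest of the paper. Define the depth at $x\in\mathbb R^d$ and the *critical depth* by

$$D(x)=\sup_{U\in\mathcal K}\operatorname{dep}\big(c(x,\cdot)-U\big),\qquad D^\star=\sup_{x\in X}D(x).$$

The critical depth is finite exactly when $S$ is connected. The next assumption is used only to prove sharpness.

**Assumption 3.3.** The source $\mu$ is atomless and the optimal plan is unique. If $S$ is connected, the Kantorovich potential is unique up to a constant.

For the quadratic cost, this holds for every target if $\mu$ has a density and $X$ is convex. Indeed, the plan is unique by Brenier [1991], and the potential is unique by Lemma C.1. More general uniqueness results for potentials are given by Ford [2026].

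We can now state our main result.

**Theorem 3.4.** *Suppose Assumption 3.2 holds.*

*(a) Let $(T,V)\in\mathcal T\times\mathcal V$ satisfy $\operatorname{Bar}(T,V)>D^\star$ or $\operatorname{Bar}(T,V)=\infty$. Then $T$ is an OT map if and only if $\nabla_V\mathcal L(T,V)=0$. In that case $V|_S\in\mathcal K$.*

*(b) Suppose Assumption 3.3 also holds. For every $0<\eta<D^\star$ there is a spurious stationary pair with barrier at least $\eta$. Its map can be taken deterministic if the cost is quadratic and $\mu$ has a density.*

*Under both assumptions, with the convention $\sup\emptyset=0$,*

$$\sup\big\{\operatorname{Bar}(T,V):\ \nabla_V\mathcal L(T,V)=0,\ T\text{ is not an OT map}\big\}=D^\star.$$

*Sketch of proof.* For (a), choose $U\in\mathcal K$ so that $w=U-V$ has the least oscillation. On $S$, the learned inner loss is the optimal inner loss plus $w$. A sample located near the top of $w$ gains almost no extra height from $w$ along any route in $S$. Its barrier exceeds $D^\star$, so it is at least as good as every near-minimizer of the optimal inner loss. Integrating this comparison against $\pi_T$ shows that cutting off the top of $w$ produces another Kantorovich potential. This contradicts the choice of $U$ unless $w$ is constant.

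For (b), take a source point whose optimal inner loss has two wells separated by more than $\eta$. We force a small neighborhood of that point into one well and solve the modified transport problem. The potential changes little, so the well survives. We then close all shortcuts outside $S$. Complete proofs are in Appendix B. □

Part (a) needs no density, uniqueness or smoothness, and it does not assume that $V$ is optimal.

The case of infinite barrier also holds for all marginals with finite second moments. If $T$ is feasible and minimizes $\mathcal L(\cdot,V)$, its cost $\mathcal L(T,V)$ is at most the cost $\mathcal L(T',V)$ of any feasible $T'$. This recovers Theorem 3.3 of Kim et al. [2026]. Under our two assumptions, their global optimality hypothesis can be weakened to a finite barrier *exactly* when the target support is connected.

## 4 Approximately Stationary Pairs are Approximately Optimal

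A trained map matches the target only approximately, and some of its outputs are not local minima. We now allow both defects.

Fix a closed ball $B\supset X\cup S$ of diameter $\Delta$. Suppose that $c$ is $L$-Lipschitz in each variable on $B\times B$, with $L>0$. For $\tau>0$, let

$$\omega=\inf\big\{\mathrm{OT}_c-J(\tilde U):\ \tilde U\text{ is }L\text{-Lipschitz on }S,\ \operatorname{osc}(\tilde U-U)\ge\tau\text{ for all }U\in\mathcal K\big\}.$$

The admissible set is compact modulo constants and disjoint from $\mathcal K$. Hence $\omega\in(0,\infty]$.

**Theorem 4.1.** *Let $V\in\mathcal V$ be $L$-Lipschitz on $B$. Let $\pi$ be any probability measure on $B\times B$, with marginals $\mu'$ and $\nu'$. Put*

$$\varepsilon=W_1(\mu',\mu)+W_1(\nu',\nu),\qquad\beta=\pi\big\{(x,y):b_V(x,y)<D(x)+4\tau\big\}.$$

*Then*

$$-L\varepsilon\ \le\ \int c\,d\pi-\mathrm{OT}_c\ \le\ L\varepsilon+2L\Delta\max\Big\{1,\frac\tau\omega\Big\}\Big(\frac{6L\varepsilon}\tau+\beta\Big).$$

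For $\pi=\pi_T$, the quantity $\varepsilon$ is the supremum of $\langle\nabla_V\mathcal L,\phi\rangle$ over 1-Lipschitz $\phi$. Above the threshold we can choose $\tau$ so that $\beta=0$, and the cost error is then linear in the stationarity residual. The theorem also applies to empirical plans, with the depth still computed from the population measures.

Below the threshold, a stationary pair with barrier $\eta$ has $\beta\le\mu\{D>\eta-4\tau\}$. Its error is therefore controlled by the source mass that faces deep wells. The constant can be made explicit.

**Proposition 4.2.** *Let the cost be quadratic, let $X$ be convex of dimension $k$, and suppose $\mu\ge a\,\mathcal U(X)$ with $a>0$. Put $\lambda=\inf_{y\in S}\nu(\bar B(y,\tau/(8L)))>0$. For every positive integer $N\ge24\alpha\operatorname{diam}(X)\operatorname{diam}(S)/\tau$,*

$$\tau/\omega\le4\max\{1/\lambda,\ N^{k+1}/a\}.$$

## 5 The Critical Depth Vanishes Exactly When the OT Map Does Not Tear

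In this section the cost is quadratic. Suppose first that $\mu$ has a density and that $X$ is convex. Let $U$ be the Kantorovich potential, and set

$$\Gamma(x)=\operatorname*{arg\,min}_{y\in S}\{c(x,y)-U(y)\}.$$

For almost every $x$, this set consists of the value of the OT map. We say that the OT map *tears* at $x\in X$ if $\Gamma(x)$ is disconnected.

**Theorem 5.1.** *Suppose that $\mu$ has a density and that $X$ is convex. The following are equivalent:*

1. *Every stationary pair with positive barrier is non-spurious.*
2. *$D^\star=0$.*
3. *The OT map tears at no point of $X$.*

A source density rules out spurious global solutions [Choi et al., 2025]. Theorem 5.1 shows that a single tear still produces spurious local ones.

The threshold can also be bounded without knowing the potential. Let $\delta(S)$ be the infimum of all $\delta$ such that any $y,y'\in S$ lie in a connected subset of $S$ within distance $\delta$ of the segment $[y,y']$.

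**Proposition 5.2.** *For every source and every connected target support,*

$$D^\star\le2\alpha\operatorname{diam}(X)\,\delta(S).$$

*In particular, $D^\star=0$ if $S$ is convex.*

**Example 5.3.** Let $\alpha=1/2$, let $\mu$ be uniform on the unit disk, and let $\nu$ be its nearest-point projection onto the closed upper half of the unit circle. Then

$$D(x)=(\|x\|-|x_1|)\,\mathbf 1_{\{x_2<0\}},\qquad D^\star=1.$$

Every stationary pair with barrier above $1$ is optimal, while spurious stationary pairs have barriers arbitrarily close to $1$. Proposition 5.2 gives $D^\star\le2$ here, so its constant is sharp within a factor of two.

## 6 Two-Timescale Extragradient Can Converge to Spurious Solutions

We keep the quadratic cost. Call a stationary pair $(T^\circ,V^\circ)$ *nondegenerate* if $V^\circ$ is $C^2$ and

$$\nabla g_x(y)=0,\qquad\nabla^2g_x(y)\succ0\qquad\text{for all }(x,y)\in\operatorname{spt}\pi_{T^\circ}.$$

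The pair in Example 3.1 is nondegenerate.

Consider a feature model $T_\theta=T^\circ+P\theta$, $V_\psi=V^\circ+R\psi$. The parameters lie in Hilbert spaces, and $P$ and $R$ are bounded linear maps into $L^\infty(\mu\times\xi;\mathbb R^d)$ and $C_b^2(\mathbb R^d)$. The model may have infinitely many features, and it may contain a true OT map.

Write $p=(\theta,\psi)$, $\ell(p)=\mathcal L(T_\theta,V_\psi)$ and $F=(\nabla_\theta\ell,-\nabla_\psi\ell)$. With $\Sigma=\operatorname{diag}(\gamma_T,\gamma_V)$, the TTS-EG iteration is

$$\bar p_t=p_t-\Sigma F(p_t),\qquad p_{t+1}=p_t-\Sigma F(\bar p_t).$$

**Theorem 6.1.** *(a) For every $\nu$ with nonconvex compact support, some compactly supported source admits a nondegenerate spurious stationary pair.*

*(b) Fix a nondegenerate stationary pair, a feature model as above, and any ratio $\gamma_V/\gamma_T>0$. There is a neighborhood of $p=0$ from which TTS-EG, with all sufficiently small positive step sizes, satisfies $T_{\theta_t}\to T^\circ$ in $L^2$.*

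The ratio is arbitrary, so the result covers both the Semi-Dual and the Lagrangian step-size orderings of Kim et al. [2026]. It is consistent with the avoidance results of Chae et al. [2024], because these pairs are local saddle points.

## 7 Conclusion

Stationarity certifies an OT map as soon as the barrier exceeds the critical depth of the Kantorovich potentials. Under standard uniqueness conditions, no lower threshold works. The certificate is stable under errors in the marginals, and spurious local solutions can attract extragradient methods.

**Limitations and Future Work** Our finite-barrier results require compact supports, and they do not decide the case $\operatorname{Bar}(T,V)=D^\star<\infty$. They apply to any pair represented by networks, but we do not prove that training reaches a prescribed barrier. It would be useful to know whether noise injected into the inner updates can achieve this.

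## A Computations for the Examples

**Example 3.1.** Each half of the source is stretched uniformly onto one target segment, so the pair is stationary. Its cost is $\frac12\mathbb E[(1-|x_1|)^2+1]=\frac23$.

By the symmetry $(x,y)\mapsto(-x,-y)$, it suffices to consider $x_1\le0$ and $y^\circ=(2x_1+1,1)$. Put $s=\sigma(y_2)\in[-1,1]$. Completing the square gives

$$g_x(y)-g_x(y^\circ)=\tfrac14(y_1-s-2x_1)^2+(1-s)\big(k(1+s)-|x_1|\big).$$

This is nonnegative when $s\ge0$, and at least $k-1$ when $s=0$. Every path from $y^\circ$ to a lower value crosses $s=0$, so the barrier is at least $k-1$. Since $\sigma'(1)=0$ and $\sigma''(1)=-1$, the Hessian at $y^\circ$ is $\operatorname{diag}(\frac12,\,2k-|x_1|)\succ0$.

**Example 5.3.** The nearest-point map has cost $J(0)$, so $0\in\mathcal K$. This potential is unique up to a constant by Lemma C.1. Up to a constant, the inner loss on $S$ is $-x_1\cos t-x_2\sin t$, where the angle $t$ runs over the upper half circle.

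If $x_2\ge0$, all its sublevel sets are intervals, and the depth is zero. If $x_2<0$, it increases from $-x_1$ to $\|x\|$ and then decreases to $x_1$. The depth is then $\|x\|-|x_1|$. Finally, every subarc lies within distance $1$ of its chord, with equality for the whole arc. Thus $\delta(S)=1$.

## B Proofs and Details in Section 3

### B.1 Elementary properties

*Measurability.* Suppose a path witnesses $b_V(x,y)<\eta$. After prepending a short segment, it also witnesses this inequality at all nearby $(x',y')$. Hence $b_V$ is upper semicontinuous. If $S$ is connected, then $|\operatorname{dep}f-\operatorname{dep}f'|\le2\|f-f'\|_\infty$, so $D$ is continuous. Otherwise $D\equiv\infty$.

*Infinite barrier.* We have $b_V(x,y)=\infty$ exactly when $y$ minimizes $g_x$ on $\mathbb R^d$. If this holds $\pi_T$-almost everywhere, then $T$ minimizes $\mathcal L(\cdot,V)$. Otherwise, some $q\in\mathbb Q^d$ satisfies $g_x(q)<g_x(T(x,z))$ on a set of positive measure. Replacing $T$ by $q$ on that set lowers the loss.

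*Positive barrier.* Let $(T,V)$ be stationary with barrier at least $\eta>0$. By uniform continuity, there is $r>0$ such that $|g_x(y')-g_x(y)|<\eta$ whenever $x\in X$, $y\in S$ and $\|y'-y\|\le r$. Using straight paths, we obtain $g_x(y')\ge g_x(y)$ for $\pi_T$-almost every $(x,y)$ and all such $y'$. Therefore

$$\mathcal L(T,V')=\mathcal L(T,V)\le\mathcal L(T',V)\qquad\text{for all }V'\in\mathcal V\text{ and }\|T'-T\|_\infty\le r.$$

### B.2 A comparison lemma

Fix $V\in\mathcal V$ and $\tau>0$. Choose $U\in\mathcal K$ minimizing $\operatorname{osc}(U-V)$, which is possible because $\mathcal K$ is compact modulo constants. On $S$, define

$$w=U-V,\qquad M=\max_Sw,\qquad h=(w-M+\tau)_+,\qquad\tilde U=U-h=\min\{U,\,V+M-\tau\}.$$

Let $f_x=c(x,\cdot)-U$, so that $g_x=f_x+w$ on $S$. Finally, put

$$H(x)=\tilde U^c(x)-U^c(x)=\min_S(f_x+h)-\min_Sf_x.$$

Then $0\le h\le\tau$ and $H\ge0$. Since $\tilde U-V=\min\{w,M-\tau\}$, we have

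$$\operatorname{osc}(\tilde U-V)=(\operatorname{osc}w-\tau)_+,\qquad\mathrm{OT}_c-J(\tilde U)=\int h\,d\nu-\int H\,d\mu. \tag{3}$$

**Lemma B.1.** *Let $x,y\in\mathbb R^d$ satisfy $b_V(x,y)\ge D(x)+4\tau$. Let $\bar y\in S$ and $0\le s\le\tau$ be such that $g_x\le g_x(y)+s$ on the segment $[y,\bar y]$.*

*(i) If $w(\bar y)\ge M-\tau$, then $g_x(y)\le g_x(y')$ for every $y'\in S$ with $f_x(y')\le U^c(x)+\tau$.*

*(ii) In all cases, $H(x)\ge h(\bar y)-s$.*

*Proof.* (i) If $b_V(x,y)=\infty$, then $y$ is a global minimizer of $g_x$ and we are done. Otherwise $D(x)$ is finite.

We have $\max\{f_x(\bar y),f_x(y')\}\le f_x(\bar y)+\tau$. By the definition of depth, there is a connected set $C\subset S$ containing $\bar y$ and $y'$ on which $f_x<f_x(\bar y)+D(x)+2\tau$. On $C$,

$$g_x\le f_x+M<f_x(\bar y)+w(\bar y)+D(x)+3\tau\le g_x(y)+D(x)+4\tau.$$

The connected set $[y,\bar y]\cup C$ thus lies in the open set $\{g_x<g_x(y)+D(x)+4\tau\}\subset\mathbb R^d$. Components of this open set are path connected. Hence some path from $y$ to $y'$ climbs strictly less than $b_V(x,y)$. By the definition of $b_V$, its endpoint cannot be lower than $y$.

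(ii) The claim is immediate if $h(\bar y)=0$. Assume therefore that $h(\bar y)=w(\bar y)-M+\tau>0$, and let $y'\in S$.

If $f_x(y')>U^c(x)+\tau$, then $f_x(y')+h(y')\ge U^c(x)+h(\bar y)$. Otherwise (i) gives

$$f_x(y')+h(y')\ge g_x(y')-M+\tau\ge g_x(\bar y)-s-M+\tau=f_x(\bar y)+h(\bar y)-s.$$

The last expression is at least $U^c(x)+h(\bar y)-s$. Minimizing over $y'$ proves the claim. □

### B.3 Proof of Theorem 3.4(a)

An OT map has the correct pushforward, so the pair is stationary.

Conversely, suppose $\pi_T\in\Pi(\mu,\nu)$. Under either barrier hypothesis, there is $\tau>0$ such that $b_V(x,y)\ge D(x)+4\tau$ for $\pi_T$-almost every $(x,y)$. Use the notation of Appendix B.2.

Lemma B.1(ii), with $\bar y=y$ and $s=0$, gives $H(x)\ge h(y)$ almost everywhere. Integrating against $\pi_T$ and using (3), we obtain $J(\tilde U)\ge\mathrm{OT}_c$. Hence $\tilde U\in\mathcal K$. By the choice of $U$,

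$$\operatorname{osc}w\le\operatorname{osc}(\tilde U-V)=(\operatorname{osc}w-\tau)_+.$$

Thus $w$ is constant, and $V|_S\in\mathcal K$.

Now $f_x$ and $g_x$ have the same minimizers on $S$, and Lemma B.1(i) applies at almost every $(x,y)$. It gives $g_x(y)\le\min_Sg_x$. Integrating,

$$\int c\,d\pi_T\le J(V|_S)=\mathrm{OT}_c.$$

Therefore $T$ is an OT map. □

### B.4 Proof of Theorem 3.4(b)

Fix $0<\eta<D^\star$, and let $\pi^\star$ be the optimal plan.

**Step 1. Two separated wells.** We find $x_0\in X$ and bounded open sets $O_1,O_2\subset\mathbb R^d$ with disjoint closures, both meeting $S$, with the following property. For every $U\in\mathcal K$, the function $f=c(x_0,\cdot)-U$ satisfies

$$f(y)>\min_{S\cap\bar O_j}f+\eta\qquad\text{for }y\in S\setminus(O_1\cup O_2),\quad j=1,2. \tag{4}$$

If $S$ is disconnected, split it into two nonempty compact sets and take small neighborhoods of them. Then (4) is vacuous, for any $x_0$.

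If $S$ is connected, $U$ is unique up to a constant. Choose $x_0$ with $\operatorname{dep}f>\eta$. There are points $a_1,a_2$ in different components of the compact set

$$E=\big\{y\in S:f(y)\le\max\{f(a_1),f(a_2)\}+\eta\big\}.$$

In a compact metric space, distinct components are separated by a set that is both open and closed. Hence $E=E_1\sqcup E_2$ with $E_j$ compact and $a_j\in E_j$. Small neighborhoods $O_j$ of $E_j$ satisfy (4).

**Step 2. Choosing a well.** Let $A_n=X\cap\bar B(x_0,1/n)$. Since $x_0\in X$ and $\mu$ is atomless, $0<\mu(A_n)\to0$. The sets $O_1$ and $O_2$ are disjoint. After relabeling them and passing to a subsequence, we may therefore assume that $O:=O_1$ satisfies

$$\pi^\star(A_n\times O)<\mu(A_n)\qquad\text{for all }n. \tag{5}$$

Fix $N>\eta+2\operatorname{osc}_{X\times S}c$. Choose a continuous $\chi:\mathbb R^d\to[0,N]$ equal to $0$ on $\bar O$ and to $N$ on $\bar O_2$. Since $\operatorname{osc}f\le2\operatorname{osc}_{X\times S}c$, property (4) implies

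$$\min_{S\setminus O}(f+\chi)>\min_S(f+\chi)+\eta\qquad\text{for every }U\in\mathcal K. \tag{6}$$

**Step 3. A modified transport problem.** Give each source point the label $i=\mathbf 1_{A_n}(x)$. Transport the resulting measure on $X\times\{0,1\}$ to $\nu$, with the continuous cost $c(x,y)+i\chi(y)$. Let $\hat\pi_n$ and $U_n\in C(S)$ be an optimal plan and an optimal potential. Set

$$m_n(x,i)=\min_{y\in S}\{c(x,y)+i\chi(y)-U_n(y)\},$$

$$\bar U_n(y)=\min_{(x,i)\in X\times\{0,1\}}\{c(x,y)+i\chi(y)-m_n(x,i)\},\qquad y\in\mathbb R^d.$$

Then $\bar U_n\in\mathcal V$, and $\bar U_n\ge U_n$ on $S$. Equality holds on $S$, because each $y\in S$ has a partner in $\operatorname{spt}\hat\pi_n$. In particular, the functions $U_n$ are equicontinuous. After adding constants and passing to a subsequence, they converge uniformly to some $U\in C(S)$.

The modified dual functional differs from $J$ by at most $N\mu(A_n)$, uniformly on $C(S)$. Hence $U\in\mathcal K$. By (6) and uniform convergence, we can fix $n$ so large that

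$$c(x,y)+\chi(y)-U_n(y)>m_n(x,1)+\eta\qquad\text{for all }x\in A_n,\ y\in S\setminus O. \tag{7}$$

**Step 4. Stationarity and spuriousness.** Forgetting the labels in $\hat\pi_n$ gives a plan $\pi\in\Pi(\mu,\nu)$. Choose $T$ with $\pi_T=\pi$. Then $(T,V)$ is stationary for every $V$.

By (7), all mass with label $1$ is sent into $O$. Thus $\pi(A_n\times O)=\mu(A_n)$, and (5) shows that $\pi\ne\pi^\star$. The optimal plan is unique, so $T$ is not an OT map.

**Step 5. The barrier.** The function $c(x,y)-\bar U_n(y)-m_n(x,1)$ is continuous and nonnegative on $A_n\times\bar O$, since $\chi$ vanishes there. By (7), it exceeds $\eta$ on $A_n\times(S\cap\partial O)$. On the compact subset of $A_n\times\partial O$ where it is at most $\eta$, the distance from $y$ to $S$ is therefore bounded below by a positive number.

For sufficiently large $k>0$, it follows that the potential

$$V=\bar U_n-k\operatorname{dist}(\cdot,S)\in\mathcal V$$

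satisfies, for every $x\in A_n$,

$$g_x\ge m_n(x,1)\ \text{ on }\bar O,\qquad g_x\ge m_n(x,1)+\eta\ \text{ on }\partial O. \tag{8}$$

Consider $((x,i),y)\in\operatorname{spt}\hat\pi_n$.

- If $i=0$, then $g_x(y)=m_n(x,0)$, while $g_x\ge m_n(x,0)$ on $\mathbb R^d$. Hence $b_V(x,y)=\infty$.
- If $i=1$, then $x\in A_n$, $y\in O$ and $g_x(y)=m_n(x,1)$. By (8), every path from $y$ to a lower value crosses $\partial O$ and climbs at least $\eta$.

Thus $\operatorname{Bar}(T,V)\ge\eta$.

**Step 6. Deterministic maps.** For the quadratic cost, each $m_n(\cdot,i)$ is locally Lipschitz on $\mathbb R^d$. At a point of differentiability, any minimizer $y$ in its definition satisfies $\nabla_xm_n(x,i)=2\alpha(x-y)$ and is therefore unique. If $\mu$ has a density, Rademacher's theorem shows that $y$ is almost surely determined by $(x,i)$, and hence by $x$. □

## C Proofs in Section 4

### C.1 Proof of Theorem 4.1

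Use the notation of Appendix B.2. By (2), $U$ is $L$-Lipschitz on $S$, and hence so is $\tilde U$. The function $H$ is $2L$-Lipschitz on $B$. Extend $h$ to a $2L$-Lipschitz function from $B$ to $[0,\tau]$.

Write $\rho(y)=\operatorname{dist}(y,S)$, so that $\int\rho\,d\nu'\le W_1(\nu',\nu)$. Put $\mathcal E=6L\varepsilon/\tau+\beta$. Call $(x,y)\in B\times B$ *good* if $b_V(x,y)\ge D(x)+4\tau$.

**Step 1. The lower bound.** Extend $U$ to $B$ by $U(y)=\min_{x\in B}\{c(x,y)-U^c(x)\}$. By (2) and the definition of $U^c$, this agrees with $U$ on $S$. Both $U$ and $U^c$ are now $L$-Lipschitz on $B$, and $c(x,y)\ge U^c(x)+U(y)$ on $B\times B$. Integration gives $\int c\,d\pi\ge\mathrm{OT}_c-L\varepsilon$.

**Step 2. The truncated potential is nearly optimal.** Let $(x,y)$ be good, and let $\bar y\in S$ be a nearest point to $y$. The function $g_x$ is $2L$-Lipschitz on $B$. If $2L\rho(y)\le\tau$, then Lemma B.1(ii) with $s=2L\rho(y)$ gives

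$$H(x)\ge h(\bar y)-2L\rho(y)\ge h(y)-4L\rho(y).$$

If $2L\rho(y)>\tau$, then $H(x)\ge h(y)-4L\rho(y)$ holds because $H\ge0$ and $h\le\tau$. At points that are not good, we use $H(x)\ge h(y)-\tau$.

Integrate against $\pi$, replace $\mu',\nu'$ by $\mu,\nu$, and apply (3). The result is

$$\mathrm{OT}_c-J(\tilde U)\le6L\varepsilon+\tau\beta=\tau\mathcal E. \tag{9}$$

**Step 3. The case $\operatorname{osc}w\ge\tau$.** For any $U'\in\mathcal K$, the choice of $U$ and (3) give

$$\operatorname{osc}(\tilde U-U')\ge\operatorname{osc}(U'-V)-\operatorname{osc}(\tilde U-V)\ge\tau.$$

So $\tilde U$ is admissible in the definition of $\omega$, and (9) yields $\omega\le\tau\mathcal E$. Consequently,

$$\int c\,d\pi-\mathrm{OT}_c\le\operatorname{osc}_{B\times B}c\le2L\Delta\le2L\Delta\,\frac{\tau\mathcal E}\omega.$$

**Step 4. The case $\operatorname{osc}w<\tau$.** Every $\bar y\in S$ now satisfies $w(\bar y)\ge M-\tau$. Also, every minimizer $y'$ of $g_x$ on $S$ satisfies $f_x(y')\le U^c(x)+\tau$. By Lemma B.1(i), we have $g_x(y)\le\min_Sg_x$ at every good point with $2L\rho(y)\le\tau$.

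By Markov's inequality, the remaining points have mass at most $\beta+2L\varepsilon/\tau\le\mathcal E$. At those points, $g_x(y)\le\min_Sg_x+2L\Delta$. Since $x\mapsto\min_Sg_x$ and $V$ are $L$-Lipschitz,

$$\int c\,d\pi\le\int\min_Sg_x\,d\mu'(x)+\int V\,d\nu'+2L\Delta\mathcal E\le J(V|_S)+L\varepsilon+2L\Delta\mathcal E.$$

Finally, $J(V|_S)\le\mathrm{OT}_c$. □

### C.2 Proof of Proposition 4.2

Let the cost be quadratic, let $X$ be convex, and put $Q=2\alpha\operatorname{diam}(X)\operatorname{diam}(S)$. Fix $U\in\mathcal K$, an optimal plan $\pi^\star$, and an arbitrary $\tilde U\in C(S)$. Set

$$h=U-\tilde U,\qquad H=\tilde U^c-U^c,\qquad G=\mathrm{OT}_c-J(\tilde U).$$

On $\operatorname{spt}\pi^\star$, we have

$$h(y)-H(x)=c(x,y)-\tilde U(y)-\tilde U^c(x)\ge0, \tag{10}$$

and the $\pi^\star$-integral of this expression is $G$. For $x\in X$, let $e(x)$ be its minimum over all $y$ with $(x,y)\in\operatorname{spt}\pi^\star$. The function $e$ is nonnegative and lower semicontinuous, and $\int e\,d\mu\le G$.

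**Lemma C.1.** *If $p_j=p_0+jv\in X$ for $0\le j\le N$, then*

$$H(p_N)-H(p_0)\le\frac QN+\sum_{j=0}^{N-1}e(p_j).$$

*In particular, the Kantorovich potential is unique up to a constant.*

*Proof.* Let $y_j$ attain $e(p_j)$. The definitions of the two transforms give

$$\tilde U^c(p_{j+1})-\tilde U^c(p_j)\le c(p_{j+1},y_j)-c(p_j,y_j)+e(p_j),$$

$$U^c(p_{j+1})-U^c(p_j)\ge c(p_{j+1},y_{j+1})-c(p_j,y_{j+1}).$$

Subtracting, $H(p_{j+1})-H(p_j)\le e(p_j)+2\alpha\langle v,y_{j+1}-y_j\rangle$. The sum telescopes, and $\|v\|\le\operatorname{diam}(X)/N$. This proves the inequality.

If $\tilde U\in\mathcal K$, then (10) vanishes on $\operatorname{spt}\pi^\star$, so $e\equiv0$. Letting $N\to\infty$ along any segment shows that $H$ is constant on $X$. By (10), $h$ is constant on $S$. □

*Proof of Proposition 4.2.* Let $\tilde U$ be admissible in the definition of $\omega$. After adding a constant, $\min h=0$ and $\max h\ge\tau$. By (10), a partner $x_0\in X$ of a minimizer of $h$ satisfies $H(x_0)\le0$.

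The function $h$ is $2L$-Lipschitz, so $h\ge3\tau/4$ on a set of $\nu$-measure at least $\lambda$. If $H<\tau/2$ throughout $X$, then (10) gives $G\ge\lambda\tau/4$.

Otherwise, choose $x_1\in X$ with $H(x_1)\ge\tau/2$. Draw $q\sim\mathcal U(X)$ and put

$$p_j=\Big(1-\frac1N\Big)\Big(x_0+\frac jN(x_1-x_0)\Big)+\frac qN\in X.$$

Each of $U^c$ and $\tilde U^c$ is $\alpha\|x\|^2$ plus a minimum of affine functions with slopes in $-2\alpha S$. Their difference $H$ is therefore $2\alpha\operatorname{diam}(S)$-Lipschitz, and $H(p_N)-H(p_0)\ge\tau/2-2Q/N$.

The law of each $p_j$ is at most $N^k\,\mathcal U(X)\le N^k\mu/a$. Taking expectations in Lemma C.1 and using $N\ge12Q/\tau$, we obtain

$$\frac\tau4\le\frac\tau2-\frac{3Q}N\le\frac{N^{k+1}}aG.$$

In both cases $G\ge\frac\tau4\min\{\lambda,\,aN^{-k-1}\}$. □

## D Proofs in Section 5

*Proof of Theorem 5.1.* Assumption 3.3 holds, so statements 1 and 2 are equivalent by Theorem 3.4. Write $f_x=c(x,\cdot)-U$ on $S$.

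We use one consequence of compactness twice. Suppose that $\{f_x\le t\}=E_1\sqcup E_2$ with $E_1,E_2$ nonempty and compact. Then there are disjoint open neighborhoods $O_j$ of $E_j$ and a number $s>0$ such that

$$\{f_x<t+s\}\subset O_1\cup O_2. \tag{11}$$

(2 ⟹ 3) If $\Gamma(x)$ is disconnected, apply (11) with $t=\min f_x$. It gives $\operatorname{dep}f_x\ge s>0$.

(3 ⟹ 2) Call $y'\in S$ *exposed* if $\Gamma(x')=\{y'\}$ for some $x'\in X$. As in Step 6 of Appendix B.4, $\Gamma(x')$ is a singleton for $\mu$-almost every $x'$. The optimal plan is concentrated on the graph of $\Gamma$, so exposed points are dense in $S$.

Fix $x\in X$ and an exposed point $y'$, with corresponding $x'$. For $r\in[0,1]$, put $x_r=(1-r)x+rx'\in X$. The set $\{(r,y):y\in\Gamma(x_r)\}$ is compact and has nonempty connected fibers over $[0,1]$. A partition of it into two nonempty compact sets would project to such a partition of $[0,1]$. It is therefore connected, and so is its projection $C=\bigcup_r\Gamma(x_r)$.

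Up to a constant, $f_{x_r}=(1-r)f_x+rf_{x'}$. For $r<1$ and $y\in\Gamma(x_r)$, it follows that

$$(1-r)\big(f_x(y)-f_x(y')\big)\le-r\big(f_{x'}(y)-f_{x'}(y')\big)\le0.$$

Also $\Gamma(x_1)=\{y'\}$. Hence $C$ joins $y'$ to $\Gamma(x)$ inside $\{f_x\le f_x(y')\}$.

Suppose now that some sublevel set of $f_x$ is disconnected, and apply (11). Since $\Gamma(x)$ is connected, we may assume $\Gamma(x)\subset E_1$. By density, there is an exposed point $y'\in O_2$ with $f_x(y')<t+s$. Its set $C$ lies in $O_1\cup O_2$ and meets both, a contradiction. All sublevel sets are therefore connected, and $D^\star=0$. □

*Proof of Proposition 5.2.* Fix $x\in X$ and $U\in\mathcal K$. By (2), the function $c(x,\cdot)-U$ is the restriction to $S$ of

$$\bar f(y)=\max_{x'\in X}\{c(x,y)-c(x',y)+U^c(x')\}.$$

This is a maximum of affine functions with slopes $2\alpha(x'-x)$. It is thus convex and $2\alpha\operatorname{diam}(X)$-Lipschitz. Within distance $\delta$ of $[y,y']$, it is at most $\max\{\bar f(y),\bar f(y')\}+2\alpha\operatorname{diam}(X)\delta$. The bound follows from the definitions of depth and $\delta(S)$. □

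## E Proofs in Section 6

*Proof of Theorem 6.1(a).* Some segment with endpoints $a,b\in S$ contains a point outside $S$. Choose orthogonal coordinates $y=(t,v)\in\mathbb R\times\mathbb R^{d-1}$ centered at that point, so that $a=(-t_a,0)$ and $b=(t_b,0)$ with $t_a,t_b>0$. Choose $r>0$ such that the cylinder $\{|t|\le r,\ \|v\|\le r\}$ misses $S$.

Let $\varphi$ be smooth, with $\varphi(t)=-(t_a+t_b)|t|$ for $|t|\ge r$. Let $\zeta$ be smooth, equal to $1$ near $0$, and supported in $\{\|v\|\le r\}$. When $d=1$, omit $v$ and take $\zeta=1$. Define

$$u(t,v)=\tfrac12t^2+\tfrac k2\|v\|^2+\varphi(t)\zeta(v).$$

On $S$ we have $\varphi''\zeta=0$, so $\partial_{tt}u=1$. The Schur complement of this entry in $\nabla^2u$ is

$$kI+\varphi\nabla^2\zeta-(\varphi')^2\,\nabla\zeta\,\nabla\zeta^\top.$$

For large $k$ it is positive definite throughout $S$. Hence $\nabla^2u\succ0$ on $S$.

Take $\mu=(\nabla u)_\sharp\nu$ and $V^\circ=\alpha\|y\|^2-2\alpha u\in\mathcal V$. Choose $T^\circ$ with $\pi_{T^\circ}=(\nabla u,\mathrm{Id})_\sharp\nu$. Since

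$$g_x(y)=\alpha\|x\|^2+2\alpha\big(u(y)-\langle x,y\rangle\big),$$

the pair is stationary and nondegenerate.

Direct computation gives $\nabla u(a)=b$ and $\nabla u(b)=a$. The support of $\pi_{T^\circ}$ thus contains $(a,b)$ and $(b,a)$. If the plan were optimal, duality would give $c(a,b)+c(b,a)\le c(a,a)+c(b,b)=0$, which is false. □

*Proof of Theorem 6.1(b).* Multiply the inner product of the $\psi$-space by $\gamma_T/\gamma_V$. This turns TTS-EG into extragradient with the single step size $\gamma=\gamma_T$. We use the rescaled norm and gradients below.

**Step 1. Local estimates.** The matrix $\nabla^2g_x=2\alpha I-\nabla^2V^\circ$ does not depend on $x$ and is positive definite on $S$. Choose $m,r>0$ such that it is at least $2mI$ within distance $r$ of $S$.

Choose $\varrho>0$ so small that, whenever $\|p\|\le2\varrho$, we have $\|P\theta\|_\infty\le r$ and $2\alpha I-\nabla^2V_\psi\succeq0$ within distance $r$ of $S$. The derivatives of $\ell$ are

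$$\langle\nabla_\theta\ell,\theta'\rangle=\mathbb E\big\langle2\alpha(T_\theta-x)-\nabla V_\psi(T_\theta),\,P\theta'\big\rangle,\qquad\langle\nabla_\psi\ell,\psi'\rangle=\int R\psi'\,d\nu-\mathbb E\big[(R\psi')(T_\theta)\big].$$

Hence $F(0)=0$, and $F$ is $\Lambda$-Lipschitz on $\{\|p\|\le2\varrho\}$ for some $\Lambda>0$.

On this ball, $\ell$ is convex in $\theta$ and affine in $\psi$. Stationarity gives $\ell(0,\psi)=\ell(0,0)$. Therefore

$$\begin{aligned}\langle F(p),p\rangle&\ge\big[\ell(\theta,\psi)-\ell(0,\psi)\big]-\big[\ell(\theta,\psi)-\ell(\theta,0)\big]\\&=\ell(\theta,0)-\ell(0,0)\ \ge\ m\|P\theta\|_{L^2}^2.\end{aligned}$$

**Step 2. Convergence.** Let $\gamma\le1/(2\Lambda)$ and $\|p_t\|\le\varrho$. Then $\|\bar p_t\|\le2\varrho$. Expanding the square, as in Korpelevich [1976], gives

$$\begin{aligned}\|p_{t+1}\|^2&=\|p_t\|^2-2\gamma\langle F(\bar p_t),\bar p_t\rangle+\gamma^2\|F(\bar p_t)-F(p_t)\|^2-\|\bar p_t-p_t\|^2\\&\le\|p_t\|^2-2\gamma m\|P\bar\theta_t\|_{L^2}^2-\tfrac34\|\bar p_t-p_t\|^2.\end{aligned}$$

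If $\|p_0\|\le\varrho$, all iterates $p_t$ stay in this ball, and both subtracted terms are summable. Thus $P\bar\theta_t\to0$ in $L^2$ and $\bar\theta_t-\theta_t\to0$. It follows that $T_{\theta_t}\to T^\circ$ in $L^2$. □

## F Related Work: Local and Global Optimality in Transport

Connectedness has long been used to pass from local to global statements in transport. Loeper [2009] related it, for $c$-subdifferentials, to the regularity of OT maps. McCann and Pass [2020] used connected indifference sets to show that smooth optimal potentials solve a local equation. Their converse assumes that the candidate potential is already globally $c$-concave, which Theorem 3.4 does not. Schmitzer [2016] certified discrete optimality through shielding neighborhoods. Kitagawa and McCann [2019] studied the structure and stability of tears.

On the negative side, suboptimal stationary states are known for flows on maps and couplings [Angenent et al., 2003, Cancès et al., 2024]. It is also known that local convexity on a nonconvex domain need not imply global convexity [Yan, 2014]. That phenomenon underlies Theorem 6.1(a).

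Several of our tools are classical. The barrier adapts the depth of a local minimum in Hajek [1988], and the depth adapts the annealing constant of Holley et al. [1989]. The truncation in Appendix B.2 follows the usual proof of a maximum principle, and it is related to the lattice structure of dual solutions [Shapley and Shubik, 1971]. Lemma C.1 uses the telescoping sums of Rockafellar [1966]. Its uniqueness statement is known, and stronger stability estimates under further assumptions appear in Delalande and Mérigot [2023].

To our knowledge, the identification of the critical depth as the exact threshold for spurious stationary pairs, and the error bound on both sides of this threshold, are new.
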